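# From Two Kinds of Inputs to Any Algebraic Group: the Maximal Number of Moduli of Restricted Morse Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Respondek extended the Morse canonical form to linear systems with two kinds of inputs, for which only block triangular input transformations are allowed. Apart from the zeros, their form has no continuous invariants. We ask how many such invariants (moduli) appear when the input and output transformations are confined to an arbitrary real algebraic group $G$, while state coordinates, state feedback and output injection remain free. First, we compute the input-output symmetries of the Morse canonical form. Then we prove a formula for the largest number of moduli in a Morse class: it is the complexity of $G$ plus a term coupling inputs with outputs. We also obtain the exact number for every Morse class without repeated chains. Next, for any number of partially ordered kinds of inputs and outputs, we evaluate the formula in terms of two graphs and show that decoupled chains remain a canonical form exactly when both orders are total. Finally, for differential-algebraic control systems without outputs, we show that the largest number of moduli is the complexity of the group of allowed control transformations.

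## 1. Introduction

Consider a real linear ordinary differential equation control system (ODECS)

$$\Lambda:\quad \dot x=Ax+Bu,\qquad y=Cx+Du, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$. Morse [1] and Molinari [2], extending Brunovský [3], classified such systems under state coordinate changes, feedback, output injection and invertible changes $\tilde u=T_uu$, $\tilde y=T_yy$. The Morse canonical form **MCF** consists of chains of integrators and an autonomous block carrying the zeros.

Chen and Respondek [4] showed that a differential-algebraic control system (DACS) leads to an ODECS with two kinds of inputs, one stronger than the other, so that $T_u$ must be block triangular. They obtained an extended form **EMCF** and deduced from it the feedback canonical form **FBCF** of [5]. Although their group is smaller than Morse's, all the new invariants are discrete.

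Other restrictions on $(T_u,T_y)$ are just as natural. Inputs of different stations cannot be mixed, quadratic costs require orthogonal transformations, and the supplied power $u^Ty$ is preserved only if $T_y=T_u^{-T}$. This suggests the following question.

*If $(T_u,T_y)$ must lie in a given algebraic group $G$, when does every Morse class split into finitely many classes, and how many continuous invariants can appear otherwise?*

Our main result, Theorem 3.2, states that the largest number is

$$\mu(G)=c(G)+\max_{w}\dim\big(\mathfrak a(G)\cap w\,\mathfrak d_{\min(m,p)}\big). \tag{2}$$

The integer $c(G)$ and the subspace $\mathfrak a(G)$ are obtained by linear algebra from the Lie algebra of $G$. The subspace $\mathfrak d_{\min(m,p)}$ is fixed, and $w$ runs over the permutations of inputs and of outputs.

Several particular groups have been studied. Feedback without input transformations goes back to Popov [6] and to Wang and Davison [7]. Feedback with triangular input transformations is treated in [8], and orthogonal transformation groups in [9]. The stabilizer of a controllable pair was described by Brockett [10]. We know of no result for a general $G$.

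On the algebraic side, Vinberg [11] proved that families of orbits of a Borel subgroup have at most as many parameters as the family of general orbits. After our reduction, this settles systems without outputs. With outputs, the relevant symmetry group need not contain a Borel subgroup, and the second term of (2) appears. Groups of this shape occur in [12], where both factors of the double cosets are of that special kind. Our upper bound counts dimensions along conjugacy classes, as Aizenbud and Gourevitch [13] do for parabolic subgroups and nilpotent classes. We also use ideas of Knop [14], [15], credited where they occur.

Section 2 reduces the question to double cosets. Section 3 states the main theorem. Section 4 treats partially ordered kinds of inputs and outputs, and DACSs. Examples are in Section 5, proofs in Section 6 and conclusions in Section 7. The Appendix states four published results that we use.

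We use the following notation.

| Symbol | Meaning |
|---|---|
| $\Gamma$ | $Gl(m)\times Gl(p)$ |
| $W$ | the pairs of permutation matrices in $\Gamma$ |
| $\mathbf T,\ \mathbf B,\ \mathbf U$ | the pairs of diagonal, upper triangular, unipotent upper triangular matrices |
| $\mathfrak g,\ \mathfrak b,\ \mathfrak u$ | the Lie algebras of $G,\ \mathbf B,\ \mathbf U$ |
| $\mathbf H_x,\ \mathbf H^\circ$ | the stabilizer of $x$ in a group $\mathbf H$, the identity component of $\mathbf H$ |
| general | belonging to a suitable dense Zariski open set |

## 2. Restricted Morse equivalence and the symmetries of the MCF

A Morse transformation acts on (1) by

$$\begin{bmatrix}\tilde A&\tilde B\\ \tilde C&\tilde D\end{bmatrix}=\begin{bmatrix}T_x&T_xK\\0&T_y\end{bmatrix}\begin{bmatrix}A&B\\C&D\end{bmatrix}\begin{bmatrix}T_x^{-1}&0\\FT_x^{-1}&T_u^{-1}\end{bmatrix}. \tag{3}$$

The orbit of $\Lambda$ is its *Morse class*. Throughout, $G\subseteq\Gamma(\mathbb R)$ is a subgroup defined by polynomial equations.

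**Definition 2.1.** Two ODECSs are *$G$-equivalent* if (3) holds with $(T_u,T_y)\in G$.

The extended Morse equivalence of [4] is the case of a $2\times2$ block triangular $T_u$ and an arbitrary $T_y$.

**Definition 2.2.** Let $\mathcal O_k$ be the semialgebraic set of systems in the Morse class of $\Lambda$ whose $G$-class has dimension $k$. The *number of moduli* of the Morse class is

$$\mu_G(\Lambda)=\max\{\dim\mathcal O_k-k\ :\ \mathcal O_k\neq\emptyset\}.$$

We put $\mu(G)=\max\mu_G(\Lambda)$, over all $\Lambda$ with $m$ inputs, $p$ outputs and any number of states.

The zeros are constant on a Morse class, so they are not counted. Let $\Sigma(\Lambda)\subseteq\Gamma(\mathbb R)$ be the group of pairs $(T_u,T_y)$ that occur in Morse transformations fixing $\Lambda$.

**Proposition 2.3.** *The $G$-classes in the Morse class of $\Lambda$ correspond bijectively to the double cosets $G\backslash\Gamma(\mathbb R)/\Sigma(\Lambda)$. The correspondence preserves the codimensions of classes and of the sets $\mathcal O_k$. There are finitely many classes if and only if $\mu_G(\Lambda)=0$.*

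For $k\ge0$ define three types of *chains*:

- $\mathsf C_k$: $\ \dot x_1=x_2,\dots,\dot x_k=u$, with no output;
- $\mathsf P_k$: $\ \dot x_1=x_2,\dots,\dot x_k=u,\ y=x_1$ (a *prime* chain);
- $\mathsf O_k$: $\ \dot x_1=x_2,\dots,\dot x_k=0,\ y=x_1$, with no input.

Here $\mathsf C_0$ is an unused input, $\mathsf P_0$ is $y=u$, and $\mathsf O_0$ is $y=0$. An **MCF** is a direct sum of chains and of a block $\dot z=Jz$, with inputs and outputs numbered in any order. By [1], [2], every Morse class contains an **MCF**, and it determines the list of chains and the similarity class of $J$. The number of prime chains is the rank of the transfer matrix.

**Proposition 2.4 (symmetries of the MCF).** *Let $\Lambda$ be an **MCF**. Group its inputs and outputs into blocks by the type of their chains, in the orders*

$$\text{inputs: }\mathsf C_0,\mathsf C_1,\mathsf C_2,\dots,\mathsf P_2,\mathsf P_1,\mathsf P_0;\qquad\text{outputs: }\mathsf P_0,\mathsf P_1,\mathsf P_2,\dots,\mathsf O_2,\mathsf O_1,\mathsf O_0 .$$

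*Then $\Sigma(\Lambda)$ consists of all pairs of invertible block upper triangular matrices $(T_u,T_y)$ whose two diagonal blocks of type $\mathsf P_k$ are equal for every $k$.*

Both propositions are proved in Section 6.1.

**Remark 2.5.** A point of $\Gamma/\Sigma(\Lambda)$ is thus a flag of inputs, a flag of outputs and, for each $k$, an isomorphism between their quotients of type $\mathsf P_k$. These isomorphisms are the high-frequency gains. Together with the Morse invariants, these data classify systems when no input or output transformation is allowed.

## 3. The number of moduli for an arbitrary algebraic group

**Definition 3.1.** Take a general $\gamma\in\Gamma$. Let $c(G)$ be the codimension of $\mathfrak b+\gamma\mathfrak g\gamma^{-1}$ in $\operatorname{Lie}\Gamma$. Let $\mathfrak a(G)\subseteq\mathbb R^m\times\mathbb R^p$ be the orthogonal complement of the space of diagonals of the elements of $\mathfrak b\cap\gamma\mathfrak g\gamma^{-1}$.

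These do not depend on the general $\gamma$ (see Section 6.2). They are the *complexity* and the span of the *weight lattice* of $\Gamma/G$. The group $G$ is called *spherical* if $c(G)=0$. For $0\le q\le\min(m,p)$ put

$$\mathfrak d_q=\{(t_1,\dots,t_q,0,\dots,0;\ -t_1,\dots,-t_q,0,\dots,0)\}\subseteq\mathbb R^m\times\mathbb R^p .$$

**Theorem 3.2 (number of moduli).** *Let $G\subseteq\Gamma(\mathbb R)$ be any real algebraic subgroup. If the transfer matrix of $\Lambda$ has rank $q$, then*

$$\mu_G(\Lambda)\le c(G)+\max_{w\in W}\dim\big(\mathfrak a(G)\cap w\mathfrak d_q\big), \tag{4}$$

*with equality if no chain occurs twice in the **MCF** of $\Lambda$. Consequently (2) holds, and $\mu(G)$ is attained in every state dimension $n\ge\binom{\min(m,p)}2+\binom{|m-p|}2$.*

The proof is in Section 6.2. With Proposition 2.3 it gives the following criterion.

**Corollary 3.3.** *Every Morse class splits into finitely many $G$-classes if and only if $G$ is spherical and $\mathfrak a(G)\cap w\mathfrak d_{\min(m,p)}=0$ for all $w\in W$.*

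**Remark 3.4.** (i) The group $G$ need not be connected, reductive, or a product of an input group and an output group.

(ii) With repeated chains, (4) can be strict. Take $m=p=3$, $T_u$ diagonal and $T_y$ arbitrary. Then $c(G)=1$, but the Morse class of $y=u$ is a single $G$-class. In particular, $\mu(G)$ cannot in general be found by counting parameters for generic systems.

## 4. From partially ordered kinds of inputs and outputs to DACSs

Let $\preceq$ be a preorder on the inputs, where $j\preceq i$ means that $\tilde u_i$ may depend on $u_j$. It defines the group

$$G_\preceq=\{T\in Gl(m,\mathbb R)\ :\ T_{ij}=0\text{ unless }j\preceq i\}.$$

The equivalence classes of $\preceq$ are the *kinds* of inputs, and they are partially ordered. Let $\preceq'$ be a preorder on the outputs. In Theorems 4.2 and 4.4 and Corollary 4.3 we take $G=G_\preceq\times G_{\preceq'}$.

**Definition 4.1.** The *independence graph* of $\preceq$ has the kinds as vertices, with an edge $i\sim j$ when $i$ and $j$ are incomparable. If $d_i$ is the size of the kind $i$, put

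$$e_i=\min\Big(d_i,\ \sum_{j\sim i}d_j\Big).$$

For a connected component $\mathcal K$ with at least three vertices, put

$$c_{\mathcal K}=1+\sum_{\text{edges }\{i,j\}\text{ of }\mathcal K}e_ie_j-\sum_{i\in\mathcal K}\frac{e_i(e_i+1)}2,$$

and let $c(\preceq)$ be the sum of these numbers. The *profile* $\lambda$ of $\preceq$ is a list of integers. It has one entry $\sum_{i\in\mathcal K}e_i$ for each such component, and $\min(d_i,d_j)$ entries equal to $2$ for each two-vertex component $\{i,j\}$.

For two profiles, write $\lambda(I)=\sum_{i\in I}\lambda_i$ and define

$$\nu(\lambda,\lambda')=\max\sum_t\Big(\min\big(\lambda(I_t),\lambda'(J_t)\big)-|I_t|-|J_t|+1\Big). \tag{5}$$

The maximum is over all families, possibly empty, of pairs $(I_t,J_t)$ of nonempty index sets such that the $I_t$ are pairwise disjoint and the $J_t$ are pairwise disjoint.

**Theorem 4.2.** *If $\lambda,\lambda'$ are the profiles of $\preceq,\preceq'$, then*

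$$\mu(G)=c(\preceq)+c(\preceq')+\nu(\lambda,\lambda').$$

**Corollary 4.3.** *Every Morse class splits into finitely many $G$-classes if and only if one of the two preorders is total and all the numbers $c_{\mathcal K}$ of the other vanish. If all kinds have size one, the latter condition says that the independence graph is a forest.*

A finite classification need not be a classification by decoupled chains.

**Theorem 4.4.** *Every ODECS is $G$-equivalent to an **MCF** if and only if both preorders are total. In that case a complete set of invariants consists of the similarity class of $J$ and the list of chains, each labelled by the kind of its input and the kind of its output, when present.*

With two kinds of inputs, one kind of outputs and no feedthrough of the stronger inputs, this is the **EMCF** of [4].

Now consider a DACS $\Delta: E\dot x=Hx+Lu$ with $m$ controls. External feedback equivalence [4], [5] is given by

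$$(E,H,L)\mapsto\big(QEP^{-1},\ Q(H+LF)P^{-1},\ QLT_u^{-1}\big).$$

For an algebraic group $G\subseteq Gl(m,\mathbb R)$, require $T_u\in G$. Define $\mu_G(\Delta)$ as in Definition 2.2, and $c(G)$ as in Definition 3.1 with $p=0$.

**Theorem 4.5.** *The maximum of $\mu_G(\Delta)$ over all DACSs with $m$ controls is $c(G)$. In particular, the class of every **FBCF** splits into finitely many $G$-classes if and only if $G$ is spherical.*

These results are proved in Sections 6.3 and 6.4.

## 5. Examples

**Example 5.1.** Theorems 3.2 and 4.2 give the following values.

| Restriction | $\mu(G)$ |
|---|---|
| $T_u$, $T_y$ block triangular | $0$ |
| $T_u$, $T_y$ orthogonal | $\min(m,p)$ |
| $T_y=T_u^{-T}$ | $\lfloor m/2\rfloor$ |
| two independent stations, each with $d$ inputs and $d$ outputs | $d$ |
| $k\ge3$ such stations | $k(k-2)d^2+1$ |

In the second and third rows $\mathfrak b+\mathfrak g=\operatorname{Lie}\Gamma$, so $c(G)=0$ and we may take $\gamma=I$. In the second row $\mathfrak a(G)$ is the whole space. In the third row $\mathfrak a(G)=\{(\chi;\chi)\}$. Its intersections with the spaces $w\mathfrak d_m$ are the $(-1)$-eigenspaces of permutation matrices, whose largest dimension is $\lfloor m/2\rfloor$.

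**Example 5.2.** Take two scalar stations, so that $T_u$ and $T_y$ are diagonal. Neither restriction creates a modulus by itself, but together they create one. Consider

$$\dot x_1=u_1+u_2,\quad\dot x_2=x_3,\quad\dot x_3=\rho u_2,\qquad y_1=x_1,\quad y_2=x_1+x_2,\qquad\rho\ne0 .$$

This is $\mathsf P_1\oplus\mathsf P_2$, transformed by $T_u^{-1}=R=\left[\begin{smallmatrix}1&1\\0&\rho\end{smallmatrix}\right]$ and $T_y=S=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$. By Proposition 2.4, $\Sigma$ consists of the pairs $\left(\left[\begin{smallmatrix}a&0\\ *&b\end{smallmatrix}\right],\left[\begin{smallmatrix}a&*\\0&b\end{smallmatrix}\right]\right)$. The function

$$\frac{\det R\,\det S}{R_{11}R_{12}S_{11}S_{21}}$$

is constant on double cosets, and here it equals $\rho$.

**Example 5.3.** Three independent scalar controls have a triangle as independence graph, so $c(G)=1$. The DACSs

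$$\dot x=u_2+\rho u_3,\qquad 0=u_1+u_2+u_3$$

all have the same **FBCF**. The plane $L^{-1}(\operatorname{Im}E)$ has normal $a=(1,1,1)$, and $\ker L$ is spanned by $b=(\rho-1,-\rho,1)$. The ratio $a_2b_2/(a_3b_3)=-\rho$ is invariant when $T_u$ is diagonal.

## 6. Proofs of the results

### 6.1. Proofs of Proposition 2.3 and Proposition 2.4

*Proof of Proposition 2.3.* Let $\mathcal M$ be the group of Morse transformations, and let $\pi:\mathcal M\to\Gamma(\mathbb R)$ be the surjective homomorphism giving $(T_u,T_y)$. Both $\pi$ and the orbit map $g\mapsto g\Lambda$ are surjective submersions. The preimage of the $G$-class of $g\Lambda$ under the orbit map is

$$\pi^{-1}(G)\,g\,\mathcal M_\Lambda=\pi^{-1}\big(G\,\pi(g)\,\Sigma(\Lambda)\big).$$

This gives the bijection and the statement on codimensions.

Finitely many classes clearly give $\mu_G(\Lambda)=0$. Conversely, suppose $\dim\mathcal O_k=k$. Stratify $\mathcal O_k$ into finitely many connected manifolds, those of dimension $k$ being open in $\mathcal O_k$. Every class is a $k$-dimensional manifold. So it meets some $k$-dimensional stratum, and it meets each of them in an open set. Each such stratum therefore lies in one class, and there are finitely many classes. ∎

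*Proof of Proposition 2.4.* Call a *morphism* $\Lambda\to\Lambda'$ any solution $(X,K,F,T_u,T_y)$, not necessarily invertible, of

$$\begin{bmatrix}X&K\\0&T_y\end{bmatrix}\begin{bmatrix}A&B\\C&D\end{bmatrix}=\begin{bmatrix}A'&B'\\C'&D'\end{bmatrix}\begin{bmatrix}X&0\\F&T_u\end{bmatrix}. \tag{6}$$

The endomorphisms of $\Lambda$ form a finite-dimensional algebra whose group of units is $\mathcal M_\Lambda$. Units lift along surjections of finite-dimensional algebras. Hence $\Sigma(\Lambda)$ is the group of units of the algebra of all pairs $(T_u,T_y)$ occurring in endomorphisms.

Equation (6) splits into independent equations, one for each ordered pair of summands of the **MCF**. The block $J$ has no input or output, so only morphisms between chains matter. Write $t_u,t_y$ for their scalar components.

Let the source be $\mathsf C_k$ or $\mathsf P_k$, and the target $\mathsf C_l$ or $\mathsf P_l$. Identify linear forms in $(x_1,\dots,x_k,u)$ with polynomials by $x_j\leftrightarrow s^{j-1}$ and $u\leftrightarrow s^k$. The rows of $\left[\begin{smallmatrix}X&0\\F&t_u\end{smallmatrix}\right]$ become polynomials $f_0,\dots,f_l$, with $\deg f_j<k$ for $j<l$ and $\deg f_l\le k$. The coefficient of $s^k$ in $f=f_l$ is $t_u$. The state rows of (6) read

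$$f_{j+1}=sf_j+\kappa_j,\qquad 0\le j<l,$$

where the constants $\kappa_j$ are free for a prime source and zero otherwise. So $f_j$ is the quotient in the division of $f$ by $s^{l-j}$. For a prime target, the output row adds $f_0=t_y$ if the source is prime, and $f_0=0$ otherwise. The solutions are as follows.

- $\mathsf C_k\to\mathsf C_l$: $\deg f\le k$ and $s^l$ divides $f$. So $t_u$ is free if $l\le k$, and zero otherwise.
- $\mathsf P_k\to\mathsf C_l$: $\deg f\le k$. So $t_u$ is free.
- $\mathsf C_k\to\mathsf P_l$: $f=0$. So $t_u=0$.
- $\mathsf P_k\to\mathsf P_l$: $\deg f\le\min(k,l)$, and $t_u,t_y$ are the coefficients of $s^k,s^l$ in $f$.

In the last case, $t_u$ is free and $t_y=0$ if $k<l$; $t_y$ is free and $t_u=0$ if $k>l$; and $t_u=t_y$ is free if $k=l$.

Transposing (6) reverses morphisms and exchanges $t_u$ with $t_y$. Up to the order of the states, it exchanges $\mathsf C_k$ with $\mathsf O_k$ and fixes $\mathsf P_k$. This gives the cases involving $\mathsf O_k$. A morphism between a $\mathsf C$-chain and an $\mathsf O$-chain has neither $t_u$ nor $t_y$. Collecting the cases gives the stated group. ∎

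### 6.2. Proof of Theorem 3.2

In this subsection and the next, groups and spaces are complexified unless real points are mentioned. Orthogonal complements in $\operatorname{Lie}\Gamma$ refer to the trace form. For algebraic subgroups $\mathbf H_1,\mathbf H_2$ put

$$\Gamma_j=\{\gamma:\operatorname{codim}(\mathfrak h_1+\gamma\mathfrak h_2\gamma^{-1})=j\},\qquad \operatorname{mod}(\mathbf H_1,\mathbf H_2)=\max_{\Gamma_j\ne\emptyset}\,(j-\operatorname{codim}\Gamma_j).$$

Here $j$ is the codimension of $\mathbf H_1\gamma\mathbf H_2$. Inversion of $\gamma$ shows that $\operatorname{mod}$ is symmetric. For real groups, define $\operatorname{mod}_{\mathbb R}$ in the same way from the real points of the $\Gamma_j$. With $\Sigma=\Sigma(\Lambda)$, Proposition 2.3 gives

$$\mu_G(\Lambda)=\operatorname{mod}_{\mathbb R}(\Sigma,G)\le\operatorname{mod}(\Sigma,G). \tag{7}$$

For subvarieties $V_1,V_2$ of $\operatorname{Lie}\Gamma$, let

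$$Z(V_1,V_2)=\{(\gamma,\xi)\in\Gamma\times V_2:\gamma\xi\gamma^{-1}\in V_1\}.$$

The fibre of $Z(\mathfrak h_1^\perp,\mathfrak h_2^\perp)$ over $\gamma\in\Gamma_j$ has dimension $j$, so

$$\dim Z(\mathfrak h_1^\perp,\mathfrak h_2^\perp)=\dim\Gamma+\operatorname{mod}(\mathbf H_1,\mathbf H_2). \tag{8}$$

Suppose instead that $V_1,V_2$ are nonempty and lie in one conjugacy class $\Omega$. Then $Z(V_1,V_2)$ maps onto $V_1\times V_2$, and the fibres are cosets of centralizers. So

$$\dim Z(V_1,V_2)=\dim\Gamma-\dim\Omega+\dim V_1+\dim V_2. \tag{9}$$

Let $X=\Gamma/\mathbf H$. For $x=\gamma\mathbf H$, let $\mathbf T(x)$ be the identity component of the image of $\mathbf B_x$ in $\mathbf B/\mathbf U=\mathbf T$. It is constant on $\mathbf B$-orbits, and every maximal torus of $\mathbf B_x$ is $\mathbf U$-conjugate to it.

The Lie algebra of $\mathbf T(x)$ is the space of diagonals of $\mathfrak b\cap\gamma\mathfrak h\gamma^{-1}$. On a dense open set it depends algebraically on $x$. Since $\mathbf T$ has only countably many subtori, it is constant there. Hence there is a dense open $\mathbf B$-stable set $X_0\subseteq X$ on which all $\mathbf B$-orbits have codimension $c(\mathbf H)$ and $\mathbf T(x)$ is a fixed torus $\mathbf T_*$, with

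$$\mathfrak a(\mathbf H)=(\operatorname{Lie}\mathbf T_*)^\perp\quad\text{in }\operatorname{Lie}\mathbf T .$$

Part (i) of the next lemma is known from Knop's work on the moment map [14]; we prove it by the rank-one reduction used in [15]. For nilpotent classes, part (ii) is in [13].

**Lemma 6.1.** *Let $\Omega$ be a conjugacy class that meets $\mathfrak h^\perp$, and let $\chi\in\mathbb C^m\times\mathbb C^p$ list its eigenvalues. Then*

(i) *$\chi\in w\,\mathfrak a(\mathbf H)$ for some $w\in W$;*

(ii) *$\dim(\Omega\cap\mathfrak h^\perp)\le\frac12\dim\Omega+c(\mathbf H)$.*

*Proof.* (i) Take $\xi\in\Omega\cap\mathfrak h^\perp$ and $\gamma$ with $\gamma\xi\gamma^{-1}\in\chi+\mathfrak u$. This element is orthogonal to $\mathfrak b\cap\gamma\mathfrak h\gamma^{-1}$, so $\chi\perp\operatorname{Lie}\mathbf T(x)$ for $x=\gamma\mathbf H$. Subtori of $\mathbf T$ that are conjugate in $\Gamma$ are conjugate under $W$. It therefore suffices to show that $\mathbf B_x$ contains a conjugate of $\mathbf T_*$. This is clear if $\Gamma=\mathbf B$.

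Otherwise let $\mathbf P\supset\mathbf B$ be a parabolic subgroup with $\mathbf P/\mathbf B\cong\mathbb P^1$, and let $o$ be the base point of $\mathbf P/\mathbf B$. For $g\in\mathbf P$, the group $g^{-1}\mathbf B_{gx}g$ is the stabilizer in $\mathbf P_x$ of $z=g^{-1}o$. We claim that, for general $z$, every torus of $\mathbf P_x$ fixing $z$ has a $\mathbf P_x$-conjugate fixing $o$.

If the image of $\mathbf P_x$ in $PGl(2)$ has dimension at most one, such a torus acts trivially on $\mathbb P^1$. Otherwise the image of $\mathbf P_x^\circ$ is a Borel subgroup or all of $PGl(2)$. Then $o$ is fixed by $\mathbf P_x^\circ$ or lies in the orbit of a general $z$. This proves the claim. Thus, for general $g\in\mathbf P$, the group $\mathbf B_x$ contains a conjugate of every torus of $\mathbf B_{gx}$.

Write $\Gamma=\mathbf P_N\cdots\mathbf P_1$ with such parabolic subgroups. Choosing $g_i\in\mathbf P_i$ general, one after another, we reach $g_N\cdots g_1x\in X_0$. This proves (i).

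(ii) Since $\mathfrak u=\mathfrak b^\perp$, each nonempty fibre of $Z(\chi+\mathfrak u,\mathfrak h^\perp)\to\Gamma$ is a translate of the corresponding fibre of $Z(\mathfrak b^\perp,\mathfrak h^\perp)$. By (8) and (A1) of the Appendix,

$$\dim Z(\chi+\mathfrak u,\mathfrak h^\perp)\le\dim\Gamma+c(\mathbf H).$$

This variety contains $Z(\Omega\cap(\chi+\mathfrak u),\,\Omega\cap\mathfrak h^\perp)$. By (9) and (A2), the latter has dimension $\dim\Gamma-\frac12\dim\Omega+\dim(\Omega\cap\mathfrak h^\perp)$. ∎

The next lemma constructs families of orbits like those obtained from Knop's Weyl group action [15]; see [16] for that action over non-closed fields. We give a direct proof that keeps track of real points.

**Lemma 6.2.** *Let $\mathbf H$ be connected and defined over $\mathbb R$, and let $\mathbf M$ be the centralizer of $\mathbf T_*$ in $\Gamma$. There is a point $x_0=\gamma_0\mathbf H$, with $\gamma_0$ real, having the following property. For every Borel subgroup $\mathbf B'=\mathbf T\mathbf U'$ containing $\mathbf T$, and for general $y\in Y=\mathbf B'\mathbf Mx_0$,*

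(i) *the orbit $\mathbf B'y$ has codimension $c(\mathbf H)$ in $Y$;*

(ii) *the image of $\mathbf B'_y$ in $\mathbf B'/\mathbf U'=\mathbf T$ has identity component $\mathbf T_*$.*

*Proof.* Let $X^*$ be the fixed set of $\mathbf T_*$ in $X$. At $x\in X^*$, the $\mathbf T_*$-fixed part of $T_xX$ is the tangent space of $\mathbf Mx$. So the $\mathbf M$-orbits in $X^*$ are open in $X^*$, and there are finitely many of them.

Let $x=\gamma\mathbf H\in X_0$ with $\gamma$ real. The group $\mathbf B_x$ has a maximal torus defined over $\mathbb R$. Its real points are commuting diagonalizable real triangular matrices, so a real element of $\mathbf U$ conjugates it onto $\mathbf T_*$. Hence $\mathbf Bx$ contains a point of $X^*$ with a real representative. Such points $x$ are Zariski dense in $X$. Therefore some orbit $Y_0=\mathbf Mx_0\subseteq X^*$, with $x_0=\gamma_0\mathbf H$ and $\gamma_0$ real, has $\mathbf BY_0$ dense in $X$.

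Next we show that

$$\mathbf B'y\cap X^*=(\mathbf B'\cap\mathbf M)y\qquad\text{for }y\in X^*. \tag{10}$$

Since $\mathbf T\subseteq\mathbf M$, it suffices to consider $gy\in X^*$ with $g\in\mathbf U'$. Both $\mathbf T_*$ and $g^{-1}\mathbf T_*g$ are maximal tori of $(\mathbf T_*\mathbf U')_y=\mathbf T_*\mathbf U'_y$. So $g^{-1}\mathbf T_*g=h\mathbf T_*h^{-1}$ for some $h\in\mathbf U'_y$. The element $gh\in\mathbf U'$ normalizes $\mathbf T_*$, and it centralizes $\mathbf T_*$ because $\mathbf T_*\cap\mathbf U'$ is trivial. As $gy=ghy$, this proves (10).

By (10), the fibre of the action map $\mathbf B'\times Y_0\to Y$ over $y\in Y_0$ has dimension $\dim\mathbf B'_y+\dim(\mathbf B'\cap\mathbf M)y$. Hence, for general $y\in Y_0$,

$$\dim Y-\dim\mathbf B'y=\dim Y_0-\dim(\mathbf B'\cap\mathbf M)y .$$

The groups $\mathbf B'\cap\mathbf M$ are Borel subgroups of $\mathbf M$, so they are conjugate in $\mathbf M$. The right side is therefore independent of $\mathbf B'$. For $\mathbf B'=\mathbf B$ the left side is $c(\mathbf H)$. This proves (i).

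Every torus containing $\mathbf T_*$ lies in $\mathbf M$. So (ii) says that $\mathbf T_*$ is a maximal torus of $(\mathbf B'\cap\mathbf M)_y$ for general $y\in Y_0$. This holds for $\mathbf B'=\mathbf B$, because $Y_0$ meets $X_0$. It is preserved by conjugation in $\mathbf M$, because $\mathbf T_*$ is central in $\mathbf M$. ∎

*Proof of Theorem 3.2.* We may take $\Lambda$ to be an **MCF**. Only Lie algebras enter (7) and Definition 3.1, so we may assume that the complex group $G$ is connected. Let $\mathfrak s=\operatorname{Lie}\Sigma$.

*Upper bound.* Proposition 2.4 has two consequences.

First, $\mathfrak s^\perp$ consists of the block upper triangular pairs whose diagonal blocks of types $\mathsf C_k$ and $\mathsf O_k$ vanish and whose two diagonal blocks of type $\mathsf P_k$ are opposite. So the eigenvalues of any element of $\mathfrak s^\perp$ form a vector in some $w\mathfrak d_q$.

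Second, $c(\Sigma)=0$. Indeed, take the Borel subalgebra of block lower triangular pairs whose diagonal blocks are upper triangular on the inputs and lower triangular on the outputs. Its sum with $\mathfrak s$ is $\operatorname{Lie}\Gamma$, because every square matrix is the difference of an upper and a lower triangular one.

Map $(\gamma,\xi)\in Z(\mathfrak s^\perp,\mathfrak g^\perp)$ to the pair of characteristic polynomials of $\xi$. By the first consequence and Lemma 6.1(i), the eigenvalues of $\xi$ can be ordered so that they lie in some $\mathfrak a(G)\cap w\mathfrak d_q$. So the image has dimension at most $\max_w\dim(\mathfrak a(G)\cap w\mathfrak d_q)$.

Each fibre is a finite union of sets $Z(\Omega\cap\mathfrak s^\perp,\Omega\cap\mathfrak g^\perp)$. By (9) and Lemma 6.1(ii), applied to both $\Sigma$ and $G$, these sets have dimension at most $\dim\Gamma+c(G)$. Now (7) and (8) give (4).

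*Lower bound.* Suppose that no chain occurs twice, and fix $w\in W$. The space $w\mathfrak d_q$ pairs $q$ inputs with $q$ outputs. Renumber the inputs and outputs of $\Lambda$ so that its prime chains join exactly these pairs. This does not change the Morse class.

All blocks in Proposition 2.4 now have size one. So $\Sigma=\mathbf T_0\mathbf U'$, where $\mathbf B'=\mathbf T\mathbf U'$ is a Borel subgroup and $\operatorname{Lie}\mathbf T_0$ is the orthogonal complement of $w\mathfrak d_q$ in $\operatorname{Lie}\mathbf T$.

Apply Lemma 6.2 with $\mathbf H=G$. The group $\Sigma$ is normal in $\mathbf B'$. For general $y\in Y$, the codimension of $\Sigma y$ in $\mathbf B'y$ is therefore

$$\dim\mathbf B'/(\Sigma\mathbf B'_y)=\dim\mathbf T/(\mathbf T_0\mathbf T_*)=\dim(\mathfrak a(G)\cap w\mathfrak d_q).$$

The preimage of $Y$ in $\Gamma$ is the irreducible set $\tilde Y=\mathbf B'\mathbf M\gamma_0G$. Its general points lie in $\Gamma_j$, where

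$$j=\operatorname{codim}\tilde Y+c(G)+\dim(\mathfrak a(G)\cap w\mathfrak d_q).$$

Real points are Zariski dense in the connected groups $\mathbf B'$, $\mathbf M$ and $G$, hence in $\tilde Y$. So the real points of $\Gamma_j$ have codimension at most $\operatorname{codim}\tilde Y$ in $\Gamma(\mathbb R)$. By (7),

$$\mu_G(\Lambda)\ge c(G)+\dim(\mathfrak a(G)\cap w\mathfrak d_q).$$

Since $w$ was arbitrary, equality holds in (4).

Finally, the right side of (4) is nondecreasing in $q$. Put $r=\min(m,p)$. Take the chains $\mathsf P_0,\dots,\mathsf P_{r-1}$, and use $\mathsf C$-chains or $\mathsf O$-chains of lengths $0,\dots,|m-p|-1$ for the remaining inputs or outputs. Adding a block $J$ of any size gives the last assertion. ∎

### 6.3. Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* For a product of an input group and an output group, $c$ is additive and $\mathfrak a$ is the direct sum. So we first consider $G_\preceq\subseteq Gl(m)$.

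*Step 1: reduction to a quiver.* Number the kinds so that $G_\preceq$ lies in the block lower triangular group $\mathbf P^-$. Let $\mathbf L=\prod Gl(d_i)\subseteq G_\preceq$. Let $V$ be the space of matrices supported on the blocks $(i,j)$ with $i>j$ and $i\sim j$.

Every element of $\mathbf P^-$ is uniquely $(I+v)g$ with $v\in V$ and $g\in G_\preceq$, as one sees by solving for the blocks in order of increasing $i-j$. Thus $\mathbf P^-/G_\preceq\cong V$ as $\mathbf L$-varieties.

The set $\mathbf B\mathbf P^-$ is open in $Gl(m)$, and $\mathbf B\cap\mathbf P^-=\mathbf B\cap\mathbf L$. Hence general $\mathbf B$-orbits in $Gl(m)/G_\preceq$ correspond to general $(\mathbf B\cap\mathbf L)$-orbits in $V$, with the same codimensions and stabilizers. By (A3), the identity components of these stabilizers are conjugate to Borel subgroups of $\mathbf R^\circ$, where $\mathbf R$ is the stabilizer in $\mathbf L$ of a general point of $V\oplus V^*$.

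A point of $V\oplus V^*$ is a representation, of dimension vector $d$, of the quiver obtained by replacing each edge of the independence graph by two opposite arrows. The group $\mathbf R$ is its automorphism group.

*Step 2: the general representation.* Put $\delta_i=\sum_{j\sim i}d_j$, and call $i$ *heavy* if $d_i>\delta_i$. No two heavy vertices are adjacent.

At a heavy vertex, the composite $\mathbb C^{\delta_i}\to\mathbb C^{d_i}\to\mathbb C^{\delta_i}$ of the total incoming and outgoing maps is invertible in general. So $\mathbb C^{d_i}$ is the direct sum of the incoming image and the outgoing kernel. Hence a general representation is the direct sum of a general representation of dimension vector $e$ and of $d_i-e_i$ one-dimensional representations at each vertex $i$.

We have $e_i\le\sum_{j\sim i}e_j$ for all $i$. Indeed, if $i$ has a heavy neighbour $j$, then $e_j=\delta_j\ge d_i$. Otherwise the sum equals $\delta_i$.

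By (A4), the general representation of dimension vector $e$ is therefore simple on each component with at least three vertices. On a two-vertex component it is a general pair of opposite maps between spaces of dimension $\min(d_i,d_j)$. Diagonalizing their product splits it into that many pairwise non-isomorphic simple representations of dimension vector $(1,1)$.

Thus the simple summands of dimension greater than one are pairwise non-isomorphic, and their dimensions are the entries $\lambda_1,\dots,\lambda_\ell$ of the profile. Hence

$$\mathbf R\cong(\mathbb C^*)^\ell\times\prod_iGl(d_i-e_i).$$

The complexity is $\dim V-\dim(\mathbf B\cap\mathbf L)$ plus the dimension of a Borel subgroup of $\mathbf R$:

$$c(G_\preceq)=\sum_{\text{edges}}d_id_j-\sum_i\binom{d_i+1}2+\sum_i\binom{d_i-e_i+1}2+\ell=\sum_{\text{edges}}e_ie_j-\sum_i\binom{e_i+1}2+\ell .$$

The second equality uses $\sum_{\text{edges}}(d_id_j-e_ie_j)=\sum_i(d_i-e_i)e_i$. Components with one or two vertices contribute zero, and any other component $\mathcal K$ contributes $c_{\mathcal K}$. So $c(G_\preceq)=c(\preceq)$. Also $c_{\mathcal K}\ge0$, because it is the codimension of a general Borel orbit in the corresponding summand of $V$.

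A maximal torus of $\mathbf R$ acts by independent scalars on the simple summands. So there are disjoint sets of coordinates, of sizes $\lambda_1,\dots,\lambda_\ell$, which we call *parts*, with the following property: $\mathfrak a(G_\preceq)$ consists of the vectors that sum to zero on each part and vanish outside the parts. The same description holds for the outputs.

*Step 3: the coupling term.* A space $w\mathfrak d_{\min(m,p)}$ is given by a maximal matching of inputs with outputs. Form the bipartite multigraph whose vertices are the parts, with one edge for each matched pair having both ends in parts. Then $\mathfrak a(G)\cap w\mathfrak d_{\min(m,p)}$ is the space of edge weights with zero sum at every vertex.

A connected component with vertex sets $I,J$ and $N\ge1$ edges contributes $N-|I|-|J|+1$ to its dimension, and $N\le\min(\lambda(I),\lambda'(J))$. So the dimension is at most $\nu(\lambda,\lambda')$.

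Conversely, take a family as in (5). For each $t$, match $\min(\lambda(I_t),\lambda'(J_t))$ inputs from the parts in $I_t$ with outputs from the parts in $J_t$, and then complete the matching. The weights on the $t$-th group of edges satisfy at most $|I_t|+|J_t|-1$ independent equations. So the dimension is at least the sum in (5). Formula (2) finishes the proof. ∎

*Proof of Corollary 4.3.* All terms in Theorem 4.2 are nonnegative. Entries of profiles are at least $2$, so $\nu(\lambda,\lambda')=0$ exactly when one profile is empty, that is, when one preorder is total. If all $d_i=1$, then $c_{\mathcal K}$ is the number of edges of $\mathcal K$ minus the number of its vertices plus one, which vanishes exactly for trees. ∎

### 6.4. Proofs of Theorem 4.4 and Theorem 4.5

*Proof of Theorem 4.4.* All groups in this proof are real.

*If.* The group $G$ contains a Borel subgroup $\mathbf B'\supseteq\mathbf T$. Fix an **MCF** with symmetry group $\Sigma$. By Proposition 2.3, it suffices to show that each double coset $\mathbf B'\gamma\Sigma$ meets $W$.

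Let $\mathbf P$ be the group of all block upper triangular pairs in Proposition 2.4. Its diagonal blocks of the types $\mathsf P_k$ form a subgroup $\mathbf L_0\times\mathbf L_0$, and $\mathbf P=(\mathbf L_0\times\{I\})\Sigma$. By the Bruhat decomposition, we may take $\gamma=w(g,I)$ with $w\in W$ and $g\in\mathbf L_0$.

The intersection of $w^{-1}\mathbf B'w$ with $\mathbf L_0\times\mathbf L_0$ is a product $\mathbf B_1\times\mathbf B_2$ of Borel subgroups containing the diagonal matrices. The Bruhat decomposition of $\mathbf L_0$ gives $g=b_1w'b_2$, with $b_i\in\mathbf B_i$ and $w'$ a permutation matrix. Then

$$(g,I)=(b_1,b_2^{-1})\,(w',I)\,(b_2,b_2),\qquad (b_2,b_2)\in\Sigma .$$

So $\gamma\in\mathbf B'w(w',I)\Sigma$, as required.

For uniqueness, consider the additive category of ODECSs whose inputs and outputs are labelled by kinds. Its morphisms are the solutions of (6) in which $T_u,T_y$ respect the preorders. By the computation in Section 6.1, an endomorphism of a chain is invertible exactly when its scalar $t_u$ (or $t_y$) is nonzero. So labelled chains have local endomorphism rings, as do real Jordan blocks.

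Two labelled chains are isomorphic only if their types and labels agree. By the Krull–Schmidt theorem, the stated data are invariants. They are complete because permutations within a kind belong to $G$.

*Only if.* Let the inputs $i,j$ be incomparable, and consider $\dot x=u_i+u_j$, $y=0$. The input matrix of any $G$-equivalent system is a nonzero multiple of the sum of rows $i$ and $j$ of a matrix in $G_\preceq$.

On the columns of the kind of $i$, row $j$ vanishes and row $i$ does not. The same holds with $i$ and $j$ exchanged. So the input matrix has at least two nonzero entries, whereas that of an **MCF** with one state has at most one. The argument for outputs is dual. ∎

*Proof of Theorem 4.5.* Let $\Sigma(\Delta)$ be the group of matrices $T_u$ occurring in external feedback transformations that fix $\Delta$. The proof of Proposition 2.3 applies unchanged, so $\mu_G(\Delta)=\operatorname{mod}_{\mathbb R}(\Sigma(\Delta),G)$, and this vanishes exactly when there are finitely many classes.

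We may assume $E=\left[\begin{smallmatrix}I&0\\0&0\end{smallmatrix}\right]$. Split the rows of $H$ and $L$ accordingly. The explicitation with driving variables of [4] is

$$\Lambda:\quad\dot x^1=H_1x+L_1u,\qquad\dot x^2=v,\qquad y=H_2x+L_2u .$$

Let $\mathscr U_v=\{u=0\}$ in the space of inputs $(u,v)$. By [4, Theorem 2.9], external feedback equivalence of DACSs is the same as Morse equivalence of their explicitations by an input transformation preserving $\mathscr U_v$. In both directions of the proof given there, $T_u$ is the map induced on the quotient by $\mathscr U_v$. So $\Sigma(\Delta)$ consists of the maps induced on this quotient by those input components of $\Sigma(\Lambda)$ that preserve $\mathscr U_v$.

By Proposition 2.4, the input components of $\Sigma(\Lambda)$ form the full stabilizer of a flag. Choose a basis adapted to both this flag and $\mathscr U_v$. In this basis, every automorphism of the quotient that preserves the image flag lifts to the stabilizer, acting as the identity on $\mathscr U_v$. Hence $\Sigma(\Delta)$ is the full stabilizer of a flag in $\mathbb R^m$.

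Such a group is conjugate to the symmetry group of a sum of $\mathsf C$-chains. Theorem 3.2 with $p=0$ gives $\mu_G(\Delta)\le c(G)$. Equality holds for $\Delta=\mathsf C_1\oplus\dots\oplus\mathsf C_m$. ∎

## 7. Conclusion

For every real algebraic group of input and output transformations, formula (2) gives the largest number of moduli in a Morse class. Its first term comes from the two flags attached to a system, and its second from the high-frequency gains that link them. Both terms vanish for block triangular groups, which explains why the **EMCF** has no new continuous invariants. For DACSs without outputs only the first term remains. For an individual Morse class with repeated chains we have proved only the upper bound (4), and the exact value is not determined here.

## Appendix

The following results hold over $\mathbb C$.

**(A1)** (Vinberg [11, Theorem 2].) Let $\mathbf H\subseteq\Gamma$ be an algebraic subgroup. In any irreducible $\mathbf B$-stable subvariety of $\Gamma/\mathbf H$, the general $\mathbf B$-orbit has codimension at most $c(\mathbf H)$. Equivalently, $\operatorname{mod}(\mathbf B,\mathbf H)=c(\mathbf H)$.

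**(A2)** (See [17, Section 3.3].) If $\chi$ is diagonal and a conjugacy class $\Omega\subseteq\operatorname{Lie}\Gamma$ meets $\chi+\mathfrak u$, then $\dim(\Omega\cap(\chi+\mathfrak u))=\frac12\dim\Omega$.

**(A3)** (Panyushev [18], [19].) Let $V$ be a finite-dimensional module of a connected reductive group $\mathbf L$. The stabilizer $\mathbf R$ of a general point of $V\oplus V^*$ is reductive. The identity component of the stabilizer of a general point of $V$ in a Borel subgroup of $\mathbf L$ is conjugate in $\mathbf L$ to a Borel subgroup of $\mathbf R^\circ$.

**(A4)** (Le Bruyn and Procesi [20, Theorem 4], special case.) Take a connected simple graph with at least three vertices, and replace each edge by two opposite arrows. If $1\le e_i\le\sum_{j\sim i}e_j$ for all $i$, then the general representation of dimension vector $e$ of this quiver is simple.
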